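\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Scal}{\mathcal S}
\DeclareMathOperator{\dist}{dist}

\title[Local Area Stability by Wirtinger's Inequality]{Local Area Stability for Small Polygons of Even Order $n\ge6$ by Wirtinger's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
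For every even $n\ge6$ we prove, without a computer, that there is exactly one strictly convex stationary small $n$-gon $Q_n$ with the standard cycle-plus-pendant diameter graph, up to Euclidean motions. Its constraint gradients are independent, its multipliers are positive and its reduced Hessian is negative definite. Nearby small polygons lose area quadratically, with a radius and a rate given in closed form. Ayala Hoffmann and L\'opez Guti\'errez proved local stability for $n\le64$ by interval arithmetic, and our radius and rate exceed theirs in every case. Two parts of their theorem are not recovered: the simplicity of the reduced eigenvalues, and the decimal values of their other constants, for which we obtain weaker bounds in closed form.
\end{abstract}

\maketitle

\section{Prelude}

Why must the area fall when an optimal small polygon is disturbed, and how fast does it fall? Here a polygon is small if its diameter is at most one.

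For odd $n$, Reinhardt \cite{reinhardt} showed that the regular small $n$-gon has the largest area. The orders $6$ and $8$ were settled by Graham \cite{graham} and by Audet, Hansen, Messine and Xiong \cite{ahmx}. Foster and Szab\'o \cite{fs} proved that, for even $n\ge6$, the unit distances of a maximiser form an $(n-1)$-cycle with a pendant edge. Large polygons with this graph were constructed in \cite{mossinghoff,bingane,bm}, and Trela \cite{trela} proved that the maximiser is unique for even $n\ge8$.

Stability was established by Ayala Hoffmann and L\'opez Guti\'errez \cite[Theorem~7.1]{source}. For each even $n$ from $6$ to $64$ they enclose a stationary polygon $Q_n$ by the Krawczyk method. They then certify its convexity, constraint rank, multipliers and reduced spectrum in interval arithmetic, and deduce that feasible polygons $x$ satisfy
\[
\Acal(x)\le\Acal(Q_n)-\kappa\dist(x,Q_n)^2
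\qquad\text{when }\dist(x,Q_n)\le\rho,
\]
with tabulated $\kappa$ and $\rho$.

We give one argument, checkable by hand, for all even $n\ge6$. Theorem~\ref{thm:main} proves the estimate with
\begin{equation}\label{eq:constants}
\kappa=\frac{25\,\sigma^2}{24(n+1)},\qquad
\rho=\frac{\sigma^2}{20n^2},\qquad\text{where }\sigma=\sin\frac{2\pi}n .
\end{equation}
These values exceed the tabulated ones. Thus existence, linear independence, strict complementarity, negative definiteness, quantitative stability and strict local maximality are all recovered. The argument falls short of the complete statement in \cite{source} in two respects. It does not show that the reduced eigenvalues are simple. Also, its bounds for the area, inactive margin, singular value, multipliers and spectral gap are weaker than the decimal enclosures computed there.

The idea is to bound the area above by a sum of functions of one angle each, with equality at a given polygon. This bound follows from Wirtinger's inequality. At a stationary polygon every summand has negative second derivative, so every stationary polygon in our class is a nondegenerate maximum. Existence and uniqueness then follow by continuation from the regular $(n-1)$-gon, and a maximum principle for the angles supplies the constants.

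The closest analytic work is \cite{trela}. The elimination of the pendant vertex, the first relation in \eqref{eq:centre}, the positivity of the heights $y_j$, and a version of \eqref{eq:lambda} appear there for global maximisers with $n\ge8$. We prove them in the form we need. Trela obtains uniqueness from a concave auxiliary function, and does not estimate the Hessian of the area or the multipliers. A maximum principle for a limiting recurrence occurs in \cite{trela2}. Applying Wirtinger's inequality to areas goes back to Hurwitz; see \cite{harrell} for a related treatment of constant width. Our last step, Proposition~\ref{prop:stable}, follows the scheme of \cite[Theorem~4.8]{source} with a shorter estimate of the cross term. No result of these papers is assumed in the proof.

Section~\ref{sec:setup} introduces angle coordinates and Section~\ref{sec:first} constructs $Q_n$. Section~\ref{sec:angles} bounds its angles and multipliers, and Section~\ref{sec:second} proves stability. Section~\ref{sec:main} states the main theorem and compares it with \cite{source}.

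\section{Small polygons and their angles}\label{sec:setup}

Throughout, $n=2h\ge6$ and $N=n-1$. We identify $\R^2$ with $\mathbb C$ and write $J$ for multiplication by $i$. A polygon is a tuple $c=(c_0,\dots,c_{n-1})$, indexed modulo $n$, with area $\Acal(c)=\frac12\sum_k\det(c_k,c_{k+1})$. Our labels are one less than those of \cite{source}. Put
\[
\Ecal=\bigl\{\{k,k+h\},\ \{k+1,k+h\}:0\le k<h\bigr\},
\qquad
g(x)=\bigl(\|x_k-x_l\|^2-1\bigr)_{\{k,l\}\in\Ecal}.
\]
The graph $\Ecal$ is an $N$-cycle with the pendant edge $\{0,h\}$.

\begin{definition}
A polygon $c$ is \emph{admissible} if it is small, strictly convex and positively oriented, and $\Ecal$ is exactly its set of pairs at distance one. Its \emph{inactive margin} $\delta(c)$ is the minimum of $1-\|c_k-c_l\|$ over the other pairs. It is \emph{stationary} if $\nabla\Acal(c)=Dg(c)^\top\lambda$ for some $\lambda\in\R^{\Ecal}$. In that case we write $L=\Acal-\langle\lambda,g\rangle$.
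\end{definition}

Motions are always orientation preserving. Let $R(c)$ be the tangent space at $c$ to its orbit under motions, and let $\dist(x,c)$ be the Euclidean distance in $(\R^2)^n$ from $x$ to that orbit. Set $\Ical(c)=\ker Dg(c)$, which contains $R(c)$. The \emph{reduced Hessian} is the restriction of $D^2L$ to $\Ical(c)\cap R(c)^\perp$.

We traverse $\Ecal$ by the walk $p_{2k-1}=c_k$, $p_{2k}=c_{k+h}$, where $0\le k\le h$. Then $p_{-1}=p_n=c_0$ is the pendant vertex, and $p_0,p_1,\dots,p_N=p_0$ is the cycle. Edge $j$ joins $p_{j-1}$ to $p_j$. Put $u_j=(-1)^j(p_{j-1}-p_j)$, so that $u_n=-u_0$. The directed sides of the polygon are
\begin{equation}\label{eq:sides}
p_{j+1}-p_{j-1}=(-1)^j(u_{j+1}-u_j)\qquad(0\le j\le N).
\end{equation}
Along the boundary the even values of $j$ come first, followed by the odd ones.

\begin{lemma}\label{lem:geometry}
A polygon is admissible if and only if $u_j=e^{i\phi_j}$ with $\phi_0<\dots<\phi_n=\phi_0+\pi$. In that case, with $t_j=\phi_{j+1}-\phi_j$ and $\tau=\min t_j$, we have $\delta(c)\ge1-\cos(\tau/4)$.
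\end{lemma}

\begin{proof}
Let $c$ be admissible. Then $\det(u_j,u_{j+1})>0$, because $p_j$ lies to the left of side $j$. For $0<j<n$ we have $u_j=c_k-c_l$ with $1\le k\le h\le l\le N$ and $k\neq l$, so convexity gives $\det(u_0,u_j)>0$. These signs give the ordering of the $\phi_j$.

Conversely, assume this ordering and put $\psi_j=\phi_j+t_j/2$ and $\psi_{-1}=\psi_N-\pi$. Side $j$ has length $2\sin(t_j/2)$ and right hand normal $(-1)^je^{i\psi_j}$. In boundary order these normals advance strictly through one full turn. Hence $c$ is strictly convex and positively oriented. For $\psi_{j-1}\le\phi\le\psi_j$, the height $\langle\cdot,e^{i\phi}\rangle$ takes its extreme values at the ends of edge $j$, so the width in this direction is $\cos(\phi-\phi_j)$.

Take a pair outside $\Ecal$, and write its direction as $\pm e^{i\phi}$ with $\phi$ in such an interval. If $|\phi-\phi_j|\ge\tau/4$, its length is at most $\cos(\tau/4)$. Otherwise every side changes the height by at least $2\sin(\tau/2)\sin(\tau/4)\ge1-\cos(\tau/4)$. One member of the pair is not an end of edge $j$, so the same bound holds.
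\end{proof}

The angles of the cycle are $\theta_0=t_0+t_N$ and $\theta_j=t_j$ for $0<j<N$. Each is at most $\pi/3$, since it lies between two unit edges whose other ends are at distance at most one.

\begin{lemma}\label{lem:rank}
At an admissible polygon, $\|Dg(c)^\top\lambda\|^2\ge4\min_{0<j<N}(1-\cos t_j)\,\|\lambda\|^2$ for every $\lambda\in\R^{\Ecal}$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the entry for edge $j$. The block at $c_0$ has squared norm $4\lambda_0^2$. For $0<j<N$, the block at $p_j$ has squared norm $4\|\lambda_ju_j+\lambda_{j+1}u_{j+1}\|^2\ge4(1-\cos t_j)(\lambda_j^2+\lambda_{j+1}^2)$. Add these contributions.
\end{proof}

The admissible polygons therefore form an open subset of $\{g=0\}$ and a manifold with tangent spaces $\Ical(c)$. The stationary ones are the critical points of $\Acal$ on this manifold.

Let $\Scal$ be the set of $\theta\in(0,\infty)^N$ with $\sum\theta_j=\pi$ for which the cycle closes, that is, $\sum_{j=1}^N(-1)^ju_j=0$. Up to motions, an admissible polygon is a point of $\Scal$ together with a splitting $\theta_0=t_0+t_N$ into positive parts. Summing the identity
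\[
\det(p_{j-1},p_{j+1})=\sin t_j+\det(p_{j-1},p_j)+\det(p_j,p_{j+1})
\]
over $0\le j\le N$, the two pendant terms cancel and we obtain
\begin{equation}\label{eq:area}
\Acal=\frac12\sum_{j=0}^N\sin t_j-Y(\theta),
\qquad Y=\sum_{j=1}^Ny_j,\qquad y_j=\det(p_j,p_{j-1}).
\end{equation}
The heights $y_j$ depend on the origin, but their sum does not.

\section{First variation and the stationary polygon}\label{sec:first}

In this section only the cycle is involved, and its indices are read modulo $N$. Changing $\theta_j$ rotates the rest of the chain about $p_j$. Thus the linearised equations of $\Scal$ are
\begin{equation}\label{eq:tangent}
\sum\dot\theta_j=0,\qquad\sum\dot\theta_jp_j=0 .
\end{equation}
They are independent because the $p_j$ are not collinear, so $\Scal$ is a smooth manifold.

For any choice of origin, put
\[
r_j=\|p_j\|,\qquad a_j=\langle p_j,p_j-p_{j+1}\rangle,\qquad b_j=\langle p_j,p_j-p_{j-1}\rangle .
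\]
Then $a_j+b_{j+1}=1$ and $a_j-b_{j+1}=r_j^2-r_{j+1}^2$. Writing $-p_j=r_je^{i\beta_j}(p_{j-1}-p_j)$, we have
\begin{equation}\label{eq:polar}
b_j+iy_j=r_je^{i\beta_j},\qquad a_j+iy_{j+1}=r_je^{i(\theta_j-\beta_j)},
\end{equation}
and hence
\begin{equation}\label{eq:heights}
y_j\sin\theta_j=a_j-b_j\cos\theta_j,\qquad y_{j+1}\sin\theta_j=b_j-a_j\cos\theta_j .
\end{equation}
Define
\[
W(\theta;a,b)=\frac{2ab-(a^2+b^2)\cos\theta}{\sin\theta}.
\]
Its first two derivatives in $\theta$ are
\[
\frac{a^2+b^2-2ab\cos\theta}{\sin^2\theta}
\qquad\text{and}\qquad
\frac{2(a-b\cos\theta)(b-a\cos\theta)}{\sin^3\theta}.
\]
At $(\theta_j;a_j,b_j)$, equations \eqref{eq:polar} and \eqref{eq:heights} therefore give
\begin{equation}\label{eq:W}
W=a_jy_{j+1}+b_jy_j,\quad W_a=2y_{j+1},\quad W_b=2y_j,\quad
W_\theta=r_j^2,\quad W_{\theta\theta}=\frac{2y_jy_{j+1}}{\sin\theta_j}.
\end{equation}

\begin{lemma}\label{lem:compare}
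Let $a_j^*,b_j^*$ be real numbers with $a_j^*+b_{j+1}^*=1$. Then every $\theta\in\Scal$ satisfies
\[
Y(\theta)\ge\sum_jW(\theta_j;a_j^*,b_j^*),
\]
with equality when $a_j^*=a_j$ for all $j$.
\end{lemma}

\begin{proof}
Write $a_j^*=a_j+e_j$, so that $b_j^*=b_j-e_{j-1}$, and expand the sum in $e$. By \eqref{eq:W} the constant term is $Y$ and the linear terms telescope. The quadratic term is
\[
-\sum_{j=1}^N\frac{(e_{j-1}^2+e_j^2)\cos\theta_j+2e_{j-1}e_j}{\sin\theta_j}
=-\int_0^\pi(f'^2-f^2).
\]
Here $[0,\pi]$ is cut into intervals of lengths $\theta_1,\dots,\theta_N$. The function $f$ solves $f''+f=0$ on each interval and equals $(-1)^je_j$ at the $j$th division point. Since $N$ is odd, $f(\pi)=-f(0)$. The extension with $f(s+\pi)=-f(s)$ is continuous, piecewise smooth, $2\pi$-periodic and of mean zero. Wirtinger's inequality states that such a function satisfies $\int f'^2\ge\int f^2$ over a period.
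\end{proof}

With $a_j^*=b_j^*=\frac12$, the lemma and Jensen's inequality give $Y\ge\frac N2\tan\frac\pi{2N}$. This is a form of the Firey--Sallee theorem on Reuleaux polygons; see \cite{bogosel}. The freedom to choose $a^*$ lets the bound touch $Y$ at any prescribed point.

For $1\le\ell\le2$, consider on $\Scal$ the function
\[
\Acal_\ell(\theta)=\frac\ell2\sin\frac{\theta_0}\ell+\frac12\sum_{j\ne0}\sin\theta_j-Y(\theta).
\]
By \eqref{eq:area}, an admissible polygon is stationary exactly when $t_0=t_N$ and $\theta$ is critical for $\Acal_2$. When working with $\Acal_\ell$ we accordingly put $t_0=\theta_0/\ell$. We also put $d_j=1-\cos t_j\in(0,\frac12]$.

\begin{lemma}\label{lem:critical}
At a critical point of $\Acal_\ell$, there are a choice of origin and a constant $D$ such that
\begin{equation}\label{eq:centre}
16r_j^2=4+D-8d_j,\qquad 4a_j=2-d_j+d_{j+1},\qquad 4b_j=2-d_j+d_{j-1},
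\end{equation}
and all $y_j$ are positive. Every smooth curve in $\Scal$ satisfies, as it passes this point,
\begin{equation}\label{eq:Ysecond}
\ddot Y\ge\frac12\sum_j\cos t_j\,\ddot\theta_j .
\end{equation}
In particular, the Hessian of $\Acal_\ell$ there is negative definite.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:compare}, freeze $a^*,b^*$ at their values at the given point. The difference of the two sides has a minimum there, so \eqref{eq:W} gives
\begin{equation}\label{eq:touch}
\dot Y=\sum r_j^2\dot\theta_j,\qquad
\ddot Y\ge\sum r_j^2\ddot\theta_j+\sum\frac{2y_jy_{j+1}}{\sin\theta_j}\dot\theta_j^2 .
\end{equation}
By \eqref{eq:tangent}, the point is critical exactly when $r_j^2-\frac12\cos t_j$ is an affine function of $p_j$. Moving the origin removes the linear part. This proves the first relation in \eqref{eq:centre}, and the formulas for $a_j\pm b_{j+1}$ give the others.

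If $d_j\ge d_{j+1}$, then $0<4a_j\le2$. Since $0<\cos\theta_j\le1-d_j$, equation \eqref{eq:heights} gives
\[
4y_{j+1}\sin\theta_j\ge(2-d_j)-2(1-d_j)>0 .
\]
If $d_{j+1}>d_j$, the same computation at $p_{j+1}$ gives $y_{j+1}>0$.

The last sum in \eqref{eq:touch} is thus nonnegative. As $r_j^2-\frac12\cos t_j$ is constant and $\sum\ddot\theta_j=0$, we obtain \eqref{eq:Ysecond}. Consequently
$\ddot\Acal_\ell\le-\frac1{2\ell}\sin t_0\,\dot\theta_0^2-\frac12\sum_{j\ne0}\sin t_j\,\dot\theta_j^2$.
\end{proof}

The angles at a critical point obey a maximum principle. On $[0,1]^2$ the function
\[
G(x,z)=6x+4z+\frac{2z^2}{2-x}
\]
increases strictly in each variable. Moreover,
\begin{equation}\label{eq:G}
G(z,x)-G(x,z)\ge2(z-x)-\frac{2(z^2-x^2)}{2-z}>0\qquad(0\le x<z\le\tfrac12).
\end{equation}

\begin{lemma}\label{lem:max}
At a critical point of $\Acal_\ell$ there are numbers $z_j$ with $\frac12(d_{j-1}+d_{j+1})\le z_j\le\max\{d_{j-1},d_{j+1}\}$ such that
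\begin{equation}\label{eq:rec}
D=8d_j-4+\frac{(2-d_j+z_j)^2}{\cos^2(\theta_j/2)}\ge G(d_j,z_j),
\end{equation}
with equality if $j\ne0$ or $\ell=1$. Furthermore $d_0=\min d_j$, and for $\ell=1$ all the $d_j$ are equal.
\end{lemma}

\begin{proof}
Since $a_j,b_j,y_j,y_{j+1}$ are positive, we may take both $\beta_j$ and $\theta_j-\beta_j$ in $(0,\pi/2)$. The cosine is concave and decreasing there, so \eqref{eq:polar} gives $\frac12(a_j+b_j)\le r_j\cos(\theta_j/2)\le\max\{a_j,b_j\}$. Define $z_j$ by $4r_j\cos(\theta_j/2)=2-d_j+z_j$. Then \eqref{eq:centre} gives the bounds on $z_j$ and the formula for $D$. Also $\cos^2(\theta_j/2)\le1-d_j/2$, with equality when $\theta_j=t_j$. This proves \eqref{eq:rec}.

Let $m=\min d_j$ and $M=\max d_j$. At a maximum, $D\ge G(M,m)$. If the minimum occurs at an index with equality in \eqref{eq:rec}, then $D\le G(m,M)$, and \eqref{eq:G} forces $m=M$.
\end{proof}

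\begin{proposition}\label{prop:unique}
For each $\ell\in[1,2]$, the function $\Acal_\ell$ has exactly one critical point $\theta(\ell)$. It depends smoothly on $\ell$, and $\theta_0(\ell)\ge\pi/N$.
\end{proposition}

\begin{proof}
The regular star, with all $\theta_j=\pi/N$, is critical for $\Acal_1$ by \eqref{eq:touch} with the origin at its centre. By Lemma~\ref{lem:max} it is the only critical point for $\ell=1$.

The set of critical pairs $(\ell,\theta)$ is compact. Otherwise some $\theta_j$ tends to zero along a sequence of them, and we may assume that $\max_id_i$ tends to some $M\in[1-\cos\frac\pi n,\frac12]$. Apply \eqref{eq:rec} at a maximum and at $j$. In the limit $6M\le4M+M^2$, which is impossible.

All critical points are nondegenerate by Lemma~\ref{lem:critical}. Compactness and the implicit function theorem show that they move smoothly and that their number is independent of $\ell$. That number is therefore one. Differentiating the critical point equation in $\ell$ gives
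\[
\frac{\theta_0\sin t_0}{2\ell^2}\,\theta_0'=-\operatorname{Hess}\Acal_\ell[\theta',\theta']\ge0,
\]
so $\theta_0(\ell)\ge\theta_0(1)=\pi/N$.
\end{proof}

Thus there is exactly one admissible stationary polygon up to motions. We call it $Q_n$. Reflection, followed by the relabelling $k\mapsto-k$, preserves admissibility and area. By uniqueness $Q_n$ is symmetric about its pendant edge, and $t_j=t_{N-j}$.

\section{Angles and multipliers}\label{sec:angles}

From now on all quantities refer to $c=Q_n$. By symmetry $t_0+t_1<\pi/2$. Since $p_2-p_0=u_1-u_2$, and $p_{N-2}$ is the mirror image of $p_2$,
\begin{equation}\label{eq:mirror}
p_{N-2}-p_2=2\bigl(\sin(t_0+t_1)-\sin t_0\bigr)Ju_0 .
\end{equation}

\begin{lemma}\label{lem:angles}
For $0<j<N$,
\[
\max\{2d_0,\tfrac12d_1\}\le d_j\le d_1<\min\{5d_0,\tfrac14\},
\qquad t_j\ge\sqrt2\,t_0,
\qquad\frac\pi{2N}\le t_0\le\frac{2.462}n<0.411 .
\]
\end{lemma}

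\begin{proof}
Let $m=\min_{j\ne0}d_j$ and $M=\max d_j$, so that $D\le G(m,M)$ by \eqref{eq:rec}. If $d_1<M$, the maximum occurs at an index $2\le j\le N-2$, where $D\ge G(M,m)$. Then \eqref{eq:G} gives $m=M$, a contradiction. Hence $d_1=M$, and \eqref{eq:rec} at $j=1$ yields
\begin{equation}\label{eq:squeeze}
6d_1+2d_0+2m\le D\le G(m,d_1).
\end{equation}
At $j=0$ we have $z_0=d_1$ and $\cos(\theta_0/2)=1-d_0$. With $w=(d_0+d_1)/(1-d_0)$, this gives
\begin{equation}\label{eq:apex}
D=8d_0+4w+w^2=12d_0+4d_1+w(4d_0+w)\ge G(2d_0,d_1),
\end{equation}
because $w^2\ge d_1^2/(1-d_0)$. Therefore $m\ge2d_0$. It follows that $\sin(t_j/2)\ge\sqrt2\sin(t_0/2)\ge\sin(t_0/\sqrt2)$, so $t_j\ge\sqrt2\,t_0$. The angle sum now gives $t_0\le\pi/(2+\sqrt2(n-2))\le2.462/n$. The lower bound for $t_0$ is in Proposition~\ref{prop:unique}.

The vector \eqref{eq:mirror} has length at most one. If $d_1\ge\frac14$, half its length would be at least $\frac{\sqrt7}4\cos t_0-\frac14\sin t_0$, which exceeds $0.506$ for $t_0\le0.411$. So $d_1<\frac14$.

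From \eqref{eq:squeeze}, \eqref{eq:apex} and $m\ge2d_0$ we get $2d_1\le6d_0+w(4d_0+w)$. If $d_0\le d_1/5$, then $w\le1.3d_1\le\frac13$, and the right side is at most $1.9d_1$. So $d_1<5d_0$.

Finally $G(m,d_1)\le6m+4d_1+\frac27d_1$, since $m\le d_1<\frac14$. Thus \eqref{eq:squeeze} gives $4m\ge2d_1+2d_0-\frac27d_1\ge2d_1$.
\end{proof}

\begin{lemma}\label{lem:multipliers}
Every multiplier of $Q_n$ is at least $1/(30N)$. The multipliers of the edges at any one vertex have sum at most $\min\{1/(2\sqrt3),\,4/n\}$.
\end{lemma}

\begin{proof}
Stationarity at $c_k$ reads
\begin{equation}\label{eq:kkt}
-\tfrac12J(c_{k+1}-c_{k-1})=2\sum_{l:\{k,l\}\in\Ecal}\lambda_{kl}(c_k-c_l).
\end{equation}
Number the edges as in Section~\ref{sec:setup}. By \eqref{eq:sides}, the equation at $p_j$ with $0<j<N$ becomes
\[
4\lambda_ju_j+4\lambda_{j+1}u_{j+1}=J(u_{j-1}-u_j+u_{j+1}-u_{j+2}).
\]
Taking the determinant with $u_{j+1}$ gives
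\begin{equation}\label{eq:lambda}
4\lambda_j\sin t_j=\sin t_{j-1}\sin t_j+d_{j-1}\cos t_j-d_{j+1}.
\end{equation}
For $2\le j<N$, Lemma~\ref{lem:angles} and $\sin^2t_j=d_j(2-d_j)$ bound the right side below by $(\frac{15}{16}+\frac38-1)d_1$. Hence $\lambda_j\ge\frac5{64}\tan(t_1/2)\ge\frac5{128}t_0$.

At $c_0$, equation \eqref{eq:kkt} gives $\lambda_0=\frac12\sin t_0$. At $p_0$, together with \eqref{eq:mirror}, it gives $\lambda_N=\lambda_1$ and
\[
4\lambda_1\cos t_0=\sin(t_0+t_1)-2\sin t_0\ge\sin\bigl((1+\sqrt2)t_0\bigr)-2\sin t_0 .
\]
The last expression is concave on $[0,0.411]$, vanishes at $0$ and exceeds $0.038$ at $0.411$. It is therefore at least $0.09t_0$. So every multiplier is at least $0.0225t_0>1/(30N)$.

Each side of $Q_n$ has length at most $\sqrt{2d_1}\le\sqrt5\,t_0<6/n$. Thus the left side of \eqref{eq:kkt} has length at most $\min\{\frac12,\frac6n\}$. The unit vectors on the right lie within $\pi/6$ of a common direction, so that side has length at least $\sqrt3\sum_l\lambda_{kl}$.
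\end{proof}

Lemmas~\ref{lem:rank} and~\ref{lem:angles} also bound the smallest singular value of the $n\times2n$ matrix $Dg(c)$:
\begin{equation}\label{eq:smin}
s_{\min}(Dg(c))\ge\sqrt{8d_0}\ge4\sin\frac\pi{4N}\ge\frac3N .
\end{equation}

\section{Second variation and quantitative stability}\label{sec:second}

We use the discrete Wirtinger inequality \cite{ftt}. It states that an $h$-periodic sequence of vectors $x_k$ with mean zero satisfies
\begin{equation}\label{eq:discrete}
4\sigma^2\sum_{k=0}^{h-1}\|x_k\|^2\le\sum_{k=0}^{h-1}\|x_{k+1}-x_k\|^2,
\qquad\sigma=\sin\frac\pi h .
\end{equation}

\begin{proposition}\label{prop:gap}
Let $\mu=\dfrac{7\sigma^2}{3(n+1)}$. Then $D^2L[v,v]\le-\mu\|v\|^2$ for all $v\in\Ical(c)\cap R(c)^\perp$.
\end{proposition}

\begin{proof}
Choose a curve of admissible polygons through $c$ with velocity $v$. On it $L=\Acal$, and $DL(c)=0$. Hence \eqref{eq:area} and \eqref{eq:Ysecond} give
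\begin{equation}\label{eq:anglegap}
D^2L[v,v]=\ddot\Acal\le-\frac12\sum_{j=0}^N\sin t_j\,\dot t_j^2\le-\frac12\sin t_0\,\|\dot t\|^2 .
\end{equation}
It remains to bound $\|v\|$ by $\|\dot t\|$.

Put $\omega_j=\dot\phi_j$ and $\eta_k=v_k+v_{k+h}$. In what follows, sums run over $0\le k<h$. Adding an element of $R(c)$ to $v$ leaves $\dot t$ unchanged and cannot decrease $\|v\|$. We may therefore replace the condition $v\perp R(c)$ by $\sum\omega_{2k}=0$ and $\sum\eta_k=0$. Define $X,Z,\Omega\ge0$ by
\[
X^2=\sum(\dot t_{2k}-\dot t_{2k+1})^2,\qquad
Z^2=\sum(\dot t_{2k}+\dot t_{2k+1})^2,\qquad
\Omega^2=\sum\omega_{2k}^2 .
\]
Then $X^2+Z^2=2\|\dot t\|^2$, and $2\sigma\Omega\le Z$ by \eqref{eq:discrete}. Since $v_k-v_{k+h}=\dot u_{2k}=\omega_{2k}Ju_{2k}$, we also have $2\|v\|^2=\Omega^2+\sum\|\eta_k\|^2$.

By \eqref{eq:sides}, $\eta_{k+1}-\eta_k=2\dot u_{2k+1}-\dot u_{2k}-\dot u_{2k+2}$. The components of this vector along $Ju_{2k+1}$ and $u_{2k+1}$ are
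\[
\dot t_{2k}-\dot t_{2k+1}+d_{2k}\omega_{2k}+d_{2k+1}\omega_{2k+2}
\qquad\text{and}\qquad
\omega_{2k+2}\sin t_{2k+1}-\omega_{2k}\sin t_{2k}.
\]
As $t_1$ is the largest of the $t_j$,
\begin{align*}
\sum\|\eta_{k+1}-\eta_k\|^2
&\le(X+2d_1\Omega)^2+4\Omega^2\sin^2t_1=X^2+4d_1X\Omega+8d_1\Omega^2\\
&\le X^2+\frac{2d_1}{\sigma}XZ+\frac{2d_1}{\sigma^2}Z^2 .
\end{align*}
Apply \eqref{eq:discrete} to $\eta$, and use $XZ/\sigma\le X^2/\sigma^2+Z^2/4$ and $d_1<5d_0$. We obtain
\begin{equation}\label{eq:poincare}
4\sigma^2\|v\|^2\le\Lambda\|\dot t\|^2,\qquad\Lambda=1+10d_0\bigl(\sigma^{-2}+\tfrac14\bigr).
\end{equation}

Let $x=\tan(t_0/2)$. By Lemma~\ref{lem:angles}, $\frac\pi{4N}\le x\le\frac5{4n}$. The function $\csc^2s-s^{-2}$ increases on $(0,\pi/3]$ and stays below $0.43$. Therefore
\[
\frac\Lambda{\sin t_0}=\frac1{2x}+(10\sigma^{-2}+3)x\le\frac1{2x}+(0.254n^2+7.3)x .
\]
The right side is convex in $x$. At the two endpoints it is at most $0.84n+0.76$ and $0.72n+1.53$ respectively. Both are below $\frac67(n+1)$ for $n\ge6$. Now \eqref{eq:anglegap} and \eqref{eq:poincare} give the claim.
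\end{proof}

\begin{proposition}\label{prop:stable}
Let $\kappa,\rho$ be as in \eqref{eq:constants}. If $g(x)\le0$ componentwise and $r=\dist(x,c)\le\rho$, then $\Acal(x)\le\Acal(c)-\kappa r^2$.
\end{proposition}

\begin{proof}
Move $x$ so that $c$ is a nearest point of the orbit. Then $\xi=x-c$ has norm $r$ and is orthogonal to $R(c)$. Write $\xi=v+z$ with $v\in\Ical(c)\cap R(c)^\perp$ and $z\perp\Ical(c)$. Let $S\ge0$ be the sum of the entries of $-g(x)$. Since $L$ is quadratic and critical at $c$, Lemma~\ref{lem:multipliers} gives
\[
\Acal(x)-\Acal(c)=\langle\lambda,g(x)\rangle+\tfrac12D^2L[\xi,\xi]
\le-\frac S{30N}-\frac\mu2r^2+\frac12B[\xi,\xi],
\]
where $B=D^2L+\mu\langle\cdot,\cdot\rangle$. For every $\zeta\in(\R^2)^n$,
\[
D^2L[\zeta,\zeta]=\sum_k\det(\zeta_k,\zeta_{k+1})-2\sum_{\Ecal}\lambda_{kl}\|\zeta_k-\zeta_l\|^2 .
\]
By Lemma~\ref{lem:multipliers} this lies between $-(1+2/\sqrt3)\|\zeta\|^2$ and $\|\zeta\|^2$. As $\mu\le\frac14$, the form $B$ has norm less than $2.16$. Proposition~\ref{prop:gap} says that $B[v,v]\le0$, so
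\[
\tfrac12B[\xi,\xi]\le\tfrac12B[\xi+v,z]\le2.16\,r\|z\| .
\]
The entries of $Dg(c)z$ are $g_{kl}(x)-\|\xi_k-\xi_l\|^2$. Every vertex has degree at most three, so $\sum_{\Ecal}\|\xi_k-\xi_l\|^4\le2r^2\cdot6r^2$. By \eqref{eq:smin}, $\|z\|\le\frac N3(S+\sqrt{12}\,r^2)$. Altogether,
\[
\Acal(x)-\Acal(c)\le-\Bigl(\frac1{30N}-0.72Nr\Bigr)S-\Bigl(\frac\mu2-2.5Nr\Bigr)r^2 .
\]
We have $Nr\le\sigma^2/(20(n+1))$ and $\sigma^2\le\frac34$. The first bracket is therefore positive, and the second is at least $(\frac76-\frac18)\sigma^2/(n+1)=\kappa$.
\end{proof}

\section{The main theorem and the tabulated constants}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge6$ be even, $N=n-1$ and $\sigma=\sin(2\pi/n)$. Up to motions there is exactly one stationary, strictly convex, positively oriented small $n$-gon $Q_n$ with diameter graph $\Ecal$. It has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.4\baselineskip]
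\item \emph{Geometry:} $Q_n$ is symmetric about its pendant edge, $\delta(Q_n)\ge1-\cos\frac\pi{8N}$, and
\[
\sin\frac\pi{2N}+\frac{N-1}2\sin\frac\pi N
\le\Acal(Q_n)+\frac N2\tan\frac\pi{2N}\le\frac n2\sin\frac\pi n .
\]
\item \emph{Linear independence:} $Dg(Q_n)$ has rank $n$ and smallest singular value at least $3/N$. The space $\Ical(Q_n)\cap R(Q_n)^\perp$ has dimension $n-3$.
\item \emph{Strict complementarity:} the multipliers are unique and lie in $[\frac1{30N},\frac4n]$.
\item \emph{Reduced spectrum:} all $n-3$ eigenvalues of the reduced Hessian, counted with multiplicity, are at most $-7\sigma^2/(3(n+1))$.
\item \emph{Quantitative stability:} if $x\in(\R^2)^n$ satisfies $\|x_k-x_l\|\le1$ for all $\{k,l\}\in\Ecal$, and $\dist(x,Q_n)\le\sigma^2/(20n^2)$, then
\[
\Acal(x)\le\Acal(Q_n)-\frac{25\,\sigma^2}{24(n+1)}\dist(x,Q_n)^2 .
\]
\end{enumerate}
Consequently $Q_n$ is a strict local maximiser of area among small $n$-gons, modulo motions, and $D\Acal(Q_n)[v]\le0$ whenever $Dg(Q_n)v\le0$.
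\end{theorem}

\begin{proof}
Existence, uniqueness and symmetry were proved in Section~\ref{sec:first}. The margin follows from Lemmas~\ref{lem:geometry} and~\ref{lem:angles}. The upper area bound, which is that of \cite{fs}, follows from \eqref{eq:area}, the concavity of the sine and $Y\ge\frac N2\tan\frac\pi{2N}$. For the lower bound, let $\chi(t)=\frac12(\sin t-t\cos t)$, which increases on $[0,\pi]$. By Proposition~\ref{prop:unique},
\[
\frac d{d\ell}\bigl(\Acal_\ell(\theta(\ell))-\Acal_\ell(\theta(1))\bigr)
=\chi\Bigl(\frac{\theta_0(\ell)}\ell\Bigr)-\chi\Bigl(\frac\pi{N\ell}\Bigr)\ge0 .
\]
Hence $\Acal(Q_n)\ge\Acal_2(\theta(1))$. This is the stated bound, since the regular star has $Y=\frac N2\tan\frac\pi{2N}$.

Part (ii) follows from \eqref{eq:smin} and $\dim R(Q_n)=3$. Part (iii) follows from (ii) and Lemma~\ref{lem:multipliers}. Parts (iv) and (v) are Propositions~\ref{prop:gap} and~\ref{prop:stable}. Strict local maximality follows from (v), and the last assertion from $D\Acal(Q_n)[v]=\langle\lambda,Dg(Q_n)v\rangle$.
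\end{proof}

\subsection{Comparison with the computed bounds}

In \cite{source} the polygon is specified by a stored interval box, in which the authors certify an admissible stationary configuration. By uniqueness it is our $Q_n$. The box is needed only to make this identification.

Let $\kappa_n,\rho_n$ be the constants of \cite[Table~3]{source}. Evaluating \eqref{eq:constants} gives $\kappa>1.01\kappa_n$ and $\rho>1.14\rho_n$ in all thirty rows. The closest cases are $n=22$ and $n=10$ respectively; see Table~\ref{tab:compare}. Hence part (v) contains \cite[Theorem~7.1(v)]{source} with its stated constants.

\begin{table}[ht]
\caption{The constants \eqref{eq:constants} and those of \cite{source}, to three significant digits.}
\label{tab:compare}
\centering\small
\begin{tabular}{rcccc}
\toprule
$n$&$\kappa$&$\kappa_n$&$\rho$&$\rho_n$\\
\midrule
$6$&$1.12\times10^{-1}$&$5.79\times10^{-2}$&$1.04\times10^{-3}$&$6.15\times10^{-4}$\\
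$10$&$3.27\times10^{-2}$&$2.62\times10^{-2}$&$1.73\times10^{-4}$&$1.51\times10^{-4}$\\
$22$&$3.59\times10^{-3}$&$3.56\times10^{-3}$&$8.20\times10^{-6}$&$2.75\times10^{-6}$\\
$64$&$1.54\times10^{-4}$&$1.49\times10^{-4}$&$1.17\times10^{-7}$&$2.87\times10^{-9}$\\
\bottomrule
\end{tabular}
\end{table}

For $n\le64$, the numerical bounds in parts (i)--(iv) of \cite[Theorem~7.1]{source} are sharper than ours. Those bounds, and the separation of the reduced eigenvalues from one another, still rest on the computation in \cite{source}.

\begin{remark}
For even $n\ge6$, a small $n$-gon of maximal area is admissible after suitable labelling, by \cite{fs} and \cite[Section~2]{trela}. It is then stationary, and so it equals $Q_n$ up to motions. With this additional input, Proposition~\ref{prop:unique} recovers the uniqueness theorems of Graham and Trela.
\end{remark}

\end{document}
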